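# The Price of Intermittent Sensing in Games of Capture Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many long-range measurements sensing-limited pursuers need in order to play as well as fully informed ones. The players have simple motion without obstacles, the pursuers are identical, the speed ratio is $\mu<1$, and the payoff depends only on where capture occurs. The Evader is seen for free within a range $r>0$, and elsewhere only through $n$ active measurements. We prove that, for every continuous payoff and almost every initial state, a finite $n$ attains the full-information value exactly. For Lipschitz payoffs, the loss is $O(\mu^{2n})$ from every initial state. For one Pursuer, we find the exact exponential rate of the loss at nondegenerate dispersal points. For one Pursuer with point capture and initial distance $d>r$, capture within $\varepsilon\le d-r$ of the initial Apollonius ball takes $\log_{1/\mu}\frac dr+\frac12\log_{1/\mu}\frac{d-r}{\varepsilon}$ measurements, up to an additive constant depending only on $\mu$.

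## I. Introduction

Target guarding and many reach-avoid games are decided by where the Evader is caught [2]. With perfect information, such games are solved by the Evader's dominance region. A faster Pursuer that knows the Evader's current velocity can confine capture to the initial Apollonius ball [3]. Continuous position feedback confines it to any neighborhood of that ball, which determines the value for every continuous payoff of capture location [4]. Both strategies watch the Evader at all times.

Maity, Von Moll, Shishika and Dorothy [1] proposed a model with two kinds of sensing:

- a free *passive* sensor of limited range;
- a costly *active* sensor that locates the Evader anywhere.

They solved the Evader's final-distance problem between two active measurements, against a Pursuer moving in a straight line, and left the full scenario open. We study the full scenario, with unrestricted paths and sensing times, for games of capture location.

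The closest work on counting measurements is [5], [6]. In particular, [6] shows that about $\log_{1/\mu}(d/r)$ measurements suffice to come within range $r$, but does not control where capture occurs. Refs. [7], [8] treat linear-quadratic games. Sufficient observation times were studied by Chernousko and Melikyan [9]. Yachyauskas [10] showed that discrete observation times suffice for pursuit in a half-plane, and the recent preprint [11] gives discrete-time optimal pursuit for reach-avoid games under a bound on the time steps. We are not aware of earlier sharp relations between the sensing budget and the loss in value for games of capture location.

We answer two questions.

1. **Exact play:** When does a finite budget lose nothing? For any team size and any continuous payoff, it does so from almost every initial state (Theorem 2).
2. **Rate of loss:** How much can be lost with $n$ measurements? For Lipschitz payoffs, at most $O(\mu^{2n})$ (Theorem 1). For one Pursuer, we determine the exact exponential rate for confinement to the dominance region (Theorem 3) and at nondegenerate dispersal points (Theorem 4). Randomizing among surely capturing strategies does not improve these rates when the Evader notices the measurements.

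## II. Problem Formulation

An Evader $E$ and pursuers $P_1,\dots,P_M$ move in $\mathbb R^m$, $m\ge2$, with measurable controls:
$$\dot E=\mu v,\qquad \dot P_i=u_i,\qquad |v|,|u_i|\le1,\qquad 0<\mu<1 .$$
Capture occurs when some $|E-P_i|$ reaches $\rho\ge0$. The passive range satisfies $r>0$ and $r\ge\rho$. Ref. [1] has $r=\rho$, and $\rho=0$ is point capture. The initial positions are known, and the smallest initial distance is $d>r$.

The pursuers share their observations. They see $E$ whenever it is within distance $r$ of one of them, and at each active measurement. As in [6], $E$ observes the pursuers and the measurement instants.

A pure strategy chooses velocities and measurement instants from past observations. It is *$n$-admissible* if, against every Evader control, it captures in finite time with at most $n$ active measurements.

The Evader maximizes $g(E(t_{\rm cap}))$, where $g$ is continuous. Let $V_n$ be the infimum, over $n$-admissible strategies, of the worst-case payoff. Let $V_n^{\rm mix}$ be the corresponding expected payoff for mixtures of $n$-admissible strategies against randomized causal Evader strategies. An empty infimum is $+\infty$.

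Define the dominance regions and the benchmark value by
$$A(P,E)=\{z:\ |z-E|\le\mu(|z-P|-\rho)\},$$
$$A=\bigcap_iA(P_i(0),E(0)),\qquad V=\max_Ag .$$
The Evader can run straight to any point of $A$ and stop there. Hence $V\le V_n^{\rm mix}\le V_n$. The number $V$ is the full-information value. This is proved in [4] for $\rho=0$, and also follows from Theorem 1.

## III. Geometry of the Dominance Region

In this section, consider one Pursuer at any distance $d>\rho$, and write $A=A(P,E)$.

The set $A$ is the zero sublevel set of the strongly convex function
$$(|z-E|/\mu+\rho)^2-|z-P|^2 .$$
It is therefore a convex body with smooth, positively curved boundary. The *directions* of $z\in\partial A$ are the unit vectors $a$ along $z-P$ and $b$ along $z-E$. The outer normal at $z$ points along $b-\mu a$.

For $z\in A$, the triangle inequality gives
$$\frac{d-\rho}{1+\mu}\le|z-P|-\rho\le\frac{d-\rho}{1-\mu}.\tag{1}$$
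Thus $|z-P|\ge d/2$, and $A$ lies between the balls about $E$ of radii $\mu(d-\rho)/(1\pm\mu)$.

For $|v|\le1$, there are a unique $\tau>0$ and a unique unit vector $\Pi(v)$ with
$$E+\mu\tau v=P+(\tau+\rho)\Pi(v).\tag{2}$$
This point belongs to $A$, and $\Pi(v)$ is the classical intercept heading [3].

For vectors in the unit ball, put
$$\Delta(v,w)=\sqrt{1-v\cdot w}.$$
If $|a|=1$, then $\sqrt2\,\Delta(a,u)$ is the distance between $(a,0)$ and $(u,\sqrt{1-|u|^2})$. Hence $\Delta(a,u)\le\Delta(a,a')+\Delta(a',u)$ for unit vectors $a,a'$.

**Lemma 1.** For $|v|,|w|\le1$,
$$\Delta(\Pi(v),\Pi(w))\le\lambda_*(d)\,\Delta(v,w),\qquad \lambda_*(d):=\frac{\mu(d-\rho)}{d-\mu\rho}\le\mu .$$

*Proof:* Let $\tau,\tau'$ be the two times in (2). Subtracting the two equations and squaring gives
$$(\tau-\tau')^2+2(\tau+\rho)(\tau'+\rho)\Delta(\Pi(v),\Pi(w))^2\le\mu^2(\tau-\tau')^2+2\mu^2\tau\tau'\Delta(v,w)^2 .$$
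By (1), both $\mu\tau/(\tau+\rho)$ and $\mu\tau'/(\tau'+\rho)$ are at most $\lambda_*(d)$. ∎

Let $H$ be continuous and positively homogeneous of degree one, and set
$$D_H=\{z:\ \nu\cdot z\le H(\nu)\text{ for all }\nu\}.$$
For example, the support function $H_A$ gives $D_{H_A}=A$. For unit vectors $a,b$, define the *margin*
$$\sigma(a,b)=\frac{H(b-\mu a)-b\cdot E}{\mu}+a\cdot P+\rho .$$
It is affine in the state, and
$$\dot\sigma(a,b)=\Delta(b,v)^2-\Delta(a,u)^2.\tag{3}$$

**Lemma 2.**

(i) If $\sigma\ge0$ everywhere, then $A\subset D_H$.

(ii) If $A\subset D_H$, then $\sigma(a,b)\ge\frac d2\Delta(a,\Pi(b))^2$.

(iii) If $H=H_A$, then $\sigma$ vanishes at the directions of every $z\in\partial A$.

*Proof:* For any $z$, with $\nu=b-\mu a$,
$$\mu\sigma(a,b)=H(\nu)-\nu\cdot z+\big[b\cdot(z-E)-\mu a\cdot(z-P)+\mu\rho\big].$$
If $a,b$ are the directions of $z\in\partial A$, the bracket vanishes and $\nu\cdot z=H_A(\nu)$. Every normal direction arises in this way, which proves (i) and (iii).

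For (ii), take the point $z$ in (2) with $v=b$. Then $H(\nu)\ge\nu\cdot z$, and the bracket equals $\mu(\tau+\rho)(1-a\cdot\Pi(b))$. ∎

## IV. Pursuit with Few Measurements

We say that the Pursuer has a *reserve* $(h,v)$ relative to $H$, where $h>0$ and $|v|\le1$, if
$$\sigma(a,b)\ge h\,\Delta(b,v)^2\quad\text{for all unit }a,b .$$
By (3), the Evader's motion builds up a reserve, and the Pursuer's motion spends it. Since $\Pi$ is a contraction, a short interval can pay for a longer one.

**Lemma 3.** Suppose that the Pursuer has a reserve $(h,v)$ at distance $d$, that $\lambda\ge\lambda_*(d)$, and that
$$\frac1{\sqrt{h'}}\ge\frac{\lambda}{\sqrt h}+\sqrt{\frac2d}.$$
Then holding $u=\Pi(v)$ for time $h'$ keeps $\sigma\ge0$. At the end, the Pursuer has the reserve $(h',\bar v)$, where $\bar v$ is the Evader's average control over the interval.

*Proof:* At the start, Lemmas 1 and 2 give
$$\Delta(a,u)\le\Delta(a,\Pi(b))+\lambda\Delta(b,v)\le\sqrt{\sigma(a,b)}\Big(\sqrt{2/d}+\lambda/\sqrt h\Big).$$
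Thus $h'\Delta(a,u)^2\le\sigma(a,b)$. Integrating (3) proves both claims. ∎

The average $\bar v$ is determined by the two measured endpoints. This gives a simple strategy. At the $k$th sample, let $\delta_k$ be the smallest distance to $E$. Each pursuer computes the intercept heading for the last observed average control and holds it for the time
$$h_k=\delta_k/\xi_k^2,\qquad \xi_k=K+\lambda^k\sqrt{d/h_*}.\tag{4}$$
Here $K$ is a large constant, and an initial reserve $(h_*,v)$ supplies the first heading.

**Proposition 1.** Let the smallest distance be $d>\rho$, and let each $P_i$ have a reserve $(h_*,v_i)$ relative to some $H_i$. With $\lambda=\mu$ and suitable $K$, strategy (4) captures $E$ in $\bigcap_iD_{H_i}$ using at most
$$\frac{\log^+(d/h_*)}{2\log(1/\lambda)}+C\big(1+\log^+(d/r)\big)$$
active measurements, where $C$ depends only on $\mu$. If $M=1$, the same holds for any $\lambda\in(\lambda_*(d),1)$, with $C$ depending on $\mu,\lambda,d,\rho$.

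*Proof:* See Appendix A. ∎

**Theorem 1.** For every $\varepsilon>0$, the pursuers can guarantee capture within distance $\varepsilon$ of $A$ using at most
$$\frac{\log^+(d/\varepsilon)}{2\log(1/\mu)}+C\big(1+\log(d/r)\big)$$
active measurements. The constant $C$ depends only on $\mu$, and not on the team size or the dimension. In particular, $V_n-V=O(\mu^{2n})$ as $n\to\infty$ for every Lipschitz $g$ and every initial state.

*Proof:* Let $D_i$ be the dilation of $A(P_i,E)$ about $E$ by the factor $1+s$, where $s\mu(d-\rho)/(1-\mu)=\varepsilon$. By (1), $\bigcap_iD_i$ lies within $\varepsilon$ of $A$.

Also by (1), $D_i$ contains the neighborhood of $A(P_i,E)$ of radius $\varepsilon(1-\mu)/(1+\mu)$. Since $|b-\mu a|\ge1-\mu$, Lemma 2 shows that the margin relative to $H_{D_i}$ is at least $h_*=\varepsilon(1-\mu)^2/2$. This is a reserve $(h_*,0)$, so Proposition 1 applies. ∎

## V. Exact Play from Almost Every State

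The enlargement by $\varepsilon$ served only to create a reserve. We now show that almost every state already has one, relative to a region on which $g\le V$.

**Theorem 2.** Fix $M$ and a continuous payoff $g$. For Lebesgue-almost every initial state, there are a finite $n$ and an $n$-admissible strategy guaranteeing payoff at most $V$. In particular, $V_n=V$.

*Proof:* Let $\Omega\subset\mathbb R^{m(M+1)}$ be the set of states $\mathbf x$ with all distances to $E$ greater than $\rho$. The body $A(\mathbf x)$ depends continuously on $\mathbf x$, because its radial function about $E$ is $\mu\min_i\tau_i$, with $\tau_i$ given by (2).

*Step 1: States with an optimal past.* For $z\in A(\mathbf x)$, write
$$z=P_i+(\tau_i+\rho)u_i=E+\mu\tau_iv_i,\qquad |u_i|=1 .$$
Then $\tau_i>0$, $|v_i|\le1$, and $u_i$ is the intercept heading for $v_i$. For $1-(1-\mu)^2/2\le\kappa<1$, define $\mathbf x'=\Phi_{z,\kappa}(\mathbf x)$ by
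$$E'=z+\kappa(E-z),\qquad P_i'=z-(\kappa\tau_i+\rho)u_i .$$
Since $|z-E'|\le\mu\kappa\tau_i$, we have $\mathbf x'\in\Omega$ and $z\in A(\mathbf x')$.

For the pair $(P_i,E)$, this move amounts to playing $(u_i,v_i)$ for the time $t_i=(1-\kappa)\tau_i$. By (1), $t_i\le(1-\mu)|E-P_i|/2$. Lemma 1 and convexity of the square give
$$\Delta(a,u_i)^2\le\frac{\Delta(a,\Pi(b))^2}{1-\mu}+\mu\Delta(b,v_i)^2 .$$
Take $H_i=H_{A(P_i,E)}$. By (3) and Lemma 2(ii), $P_i'$ has the reserve $((1-\mu)t_i,v_i)$. In particular,
$$z\in A(\mathbf x')\subset A(\mathbf x).\tag{5}$$
By Proposition 1, finitely many measurements suffice to capture in $A(\mathbf x)$ when starting from $\mathbf x'$.

If $z$ maximizes $g$ on $A(\mathbf x)$, then (5) gives $V(\mathbf x')=V(\mathbf x)$, so the theorem holds at $\mathbf x'$. Let $G$ be the set of all states obtained in this way. It is $\sigma$-compact. It remains to show that every compact $S\subset\Omega\setminus G$ has volume zero.

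*Step 2: A volume estimate.* Consider the compact set
$$S_\kappa=\{\Phi_{z,\kappa}(\mathbf x):\ \mathbf x\in S,\ z\text{ maximizes }g\text{ on }A(\mathbf x)\}.$$
We claim that
$$\operatorname{vol}S_\kappa\ge\kappa^{m(M+1)}\operatorname{vol}S.\tag{6}$$
We use approximation by finitely many destinations, a device from optimal transport [12].

Let $Z$ be a finite $\eta$-net of a ball containing all $A(\mathbf x)$, $\mathbf x\in S$. Order $Z$ totally so that $g$ is nondecreasing. The convex sets $A(\mathbf x)$ contain balls of a fixed radius. Hence, for small $\eta$, the set $Z\cap A(\mathbf x)$ is $O(\eta)$-dense in $A(\mathbf x)$, uniformly on $S$. Let $z(\mathbf x)$ be its last element.

By (5), $z(\mathbf x)$ is also the last element of $Z$ in the dominance region of $\Phi_{z(\mathbf x),\kappa}(\mathbf x)$. It can thus be recovered from the image, so $\mathbf x\mapsto\Phi_{z(\mathbf x),\kappa}(\mathbf x)$ is injective.

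On each Borel set where $z(\mathbf x)$ is constant, this map moves every player radially about $z$. It replaces a radius $s$ by $\kappa s$ or $\kappa s+(1-\kappa)\rho$, so its Jacobian is at least $\kappa^{m(M+1)}$. The volume of the image is therefore at least the right side of (6).

As $\eta\to0$, we have $g(z(\mathbf x))\to V(\mathbf x)$ uniformly on $S$. By compactness, the images eventually lie in any given open neighborhood of $S_\kappa$. This proves (6).

Finally, $S_\kappa\subset G$ is disjoint from $S$ and lies within distance $O(1-\kappa)$ of it. Since $S$ is compact, $\operatorname{vol}S_\kappa\to0$ as $\kappa\to1$. Then (6) gives $\operatorname{vol}S=0$. ∎

## VI. Evasion by Gradual Revelation

From now on, $M=1$. To obtain lower bounds, we let the Evader choose one of two destinations in secret and disclose a little of its choice at each measurement. The use of a martingale of beliefs comes from Aumann and Maschler [13].

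Take distinct points $z_\pm\in\partial A$ with directions $a_\pm,b_\pm$, and put
$$B=\tfrac12\Delta(b_+,b_-)^2,\qquad q=\frac{\Delta(a_+,a_-)^2}{\Delta(b_+,b_-)^2}.$$
Lemma 1 gives $q\le\mu^2$. For a sign $I$ and $0<T\le(d-r)/4$, let
$$W_P=\int_0^T(1-a_I\cdot u)\,dt,\qquad W_E=\int_0^T(1-b_I\cdot v)\,dt .$$
No passive detection is possible during $[0,T]$.

**Lemma 4.** Let $q>0$, $0<\omega\le1$ and $n\ge0$. The Evader has a randomized strategy with a secret sign $I$ such that, against every pure strategy making at most $n$ measurements in $[0,T]$,
$$\mathbb E[\omega W_P-W_E]\ge\tfrac12B(1-q)(\omega q)^{n+1}T .$$

*Proof:* Put $Q=\omega q$ and
$$w_k=\frac{Q^k-Q^{n+1}}{1-Q^{n+1}},\qquad 0\le k\le n+1 .$$
These numbers decrease from $1$ to $0$, so there is a martingale with values $S_k=\pm\sqrt{1-w_k}$. The Evader draws the whole sequence at time zero and sets $I=S_{n+1}$. Let $\mathcal F_k$ be generated by $S_0,\dots,S_k$. Since $\mathbb E[I\mid\mathcal F_k]=S_k$,
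$$|\mathbb E[a_I\mid\mathcal F_k]|^2=1-qBw_k,\qquad |\mathbb E[b_I\mid\mathcal F_k]|^2=1-Bw_k .$$

Stage $k$ is the part of $[0,T]$ during which exactly $k$ measurements have been made. In this stage, the Evader uses the unit vector along $\mathbb E[b_I\mid\mathcal F_{k+1}]$. By induction, the endpoints of stage $k$ and the Pursuer's control during it are $\mathcal F_k$-measurable.

Let $\varphi(x)=1-\sqrt{1-x}$. This function is convex, with $\varphi(0)=0$ and $\varphi'\ge1/2$. Given $\mathcal F_k$, the expected rate of increase of $\omega W_P-W_E$ in stage $k$ is at least
$$\omega\varphi(qBw_k)-\varphi(Bw_{k+1})\ge\varphi(QBw_k)-\varphi(Bw_{k+1})\ge\tfrac12B(Qw_k-w_{k+1}).$$
Here $Qw_k-w_{k+1}\ge(1-Q)Q^{n+1}$ and $Q\le q$. The stage lengths sum to $T$, which proves the lemma. ∎

## VII. Sharp Rates for One Pursuer

### A. Confinement to the Dominance Region

For point capture, $A(P,E)$ is the Apollonius ball with center and radius
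$$c=\frac{E-\mu^2P}{1-\mu^2},\qquad R=\frac{\mu|E-P|}{1-\mu^2}.$$
In this case there is a strategy with a closed-form guarantee. Place the origin at the initial center, and let $R_0$ be the initial radius. Given $\theta_0\in(0,1)$, define
$$s_k=\frac1{1-(1-\mu^2)\theta_k},\qquad\theta_{k+1}=\mu^2s_k\theta_k .\tag{7}$$
After seeing the Evader at $E_k$, the Pursuer runs straight to $s_kE_k$ at full speed and looks again.

**Proposition 2.** Let $\rho=0$ and $\mu^{n+1}d<r$, and take
$$\theta_0=\frac{1-(\mu^{n+1}d/r)^2}{1-\mu^{2n+2}}.$$
Then strategy (7) is $n$-admissible, and the Evader never leaves the ball of radius $R_0/\sqrt{\theta_0}$ about the origin.

*Proof:* Define
$$F_\theta(P,E)=\frac{|E-P|^2}{\theta}+\frac{|E-\mu^2P|^2}{\mu^2(1-\theta)}=\frac{(1-\mu^2)^2}{\mu^2}\Big(\frac{R^2}{\theta}+\frac{|c|^2}{1-\theta}\Big).$$
Write $\theta,\theta',s$ for $\theta_k,\theta_{k+1},s_k$, and note that $1-\theta'=s(1-\theta)$. Put $P'=sE$ and $\ell=1/\theta+\mu^2/(1-\theta)$. Completing squares gives, for all $P$ and $E'$,
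$$F_\theta(P,E)=\frac{s(1-\mu^2)^2}{\mu^2}|E|^2+\ell\,|P'-P|^2,$$
$$F_{\theta'}(P',E')=\frac{s(1-\mu^2)^2}{\mu^2}|E|^2+\frac{\ell}{\mu^2}|E'-E|^2 .$$
Every position $E'$ reached during this interval satisfies $|E'-E|\le\mu|P'-P|$. By induction,
$$F_{\theta'}(P',E')\le F_\theta(P,E)\le d^2/\theta_0 .$$
By the Cauchy–Schwarz inequality, the ball of $(P',E')$ has $|c|+R\le R_0/\sqrt{\theta_0}$. It contains $E'$, which proves confinement.

The ratio $\theta_k/(1-\theta_k)$ is multiplied by $\mu^2$ at each step. Hence the distance at the $k$th sample satisfies
$$\delta_k^2\le\frac{d^2\theta_k}{\theta_0}=\frac{d^2\mu^{2k}}{1-\theta_0(1-\mu^{2k})}.$$
This is at most $r^2$ for $k\ge n+1$, so those samples are passive. The interval lengths are at most $\delta_k+(s_k-1)R_0/\sqrt{\theta_0}$, which is summable. Since $\delta_k\to0$, capture occurs in finite time. ∎

Part of the budget must be kept for closing the distance, even if the Pursuer sweeps with its passive sensor.

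**Lemma 5.** Suppose that a pure strategy guarantees capture, and that at some moment the distance is $\delta>r$. Then some continuation of the Evader's control forces at least $\log_{1/\mu}(\delta/r)-C$ further active measurements, where $C$ depends only on $\mu$.

*Proof:* See Appendix B. ∎

**Theorem 3.** Let $M=1$ and $g(z)=\operatorname{dist}(z,A)$, so that $V=0$.

(i) For every $\rho\in[0,r]$,
$$\lim_{n\to\infty}V_n^{1/n}=\lim_{n\to\infty}(V_n^{\rm mix})^{1/n}=\Big(\frac{\mu(d-\rho)}{d-\mu\rho}\Big)^2 .$$

(ii) If $\rho=0$ and $\mu^nd\le r$, then
$$c_1(d-r)\Big(\frac{\mu^nd}{r}\Big)^2\le V_n^{\rm mix}\le V_n\le c_2(d-r)\Big(\frac{\mu^nd}{r}\Big)^2,$$
where $c_1,c_2>0$ depend only on $\mu$.

(iii) If $\rho=0$ and $0<\varepsilon\le d-r$, the least budget guaranteeing capture within $\varepsilon$ of $A$ is
$$\log_{1/\mu}\frac dr+\frac12\log_{1/\mu}\frac{d-r}{\varepsilon}+O_\mu(1).$$

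*Proof:* Choose $z_\pm$ symmetric about the line of sight. They have a common time $\tau$ in (2) and a common value of $|b_\pm-\mu a_\pm|\le2$. Equation (2) gives $q=(\mu\tau/(\tau+\rho))^2$.

Let $A_T$ be the dominance region at time $T$. By Lemma 2(iii) and (3), the margin $\sigma(a_I,b_I)$ relative to $H_A$ then equals $W_E-W_P$. Relative to $H_{A_T}$, it is nonnegative. With $\nu=b_I-\mu a_I$, it follows that
$$H_{A_T}(\nu)-H_A(\nu)\ge\mu(W_P-W_E).$$
From time $T$, the Evader can therefore secure at least $\mu(W_P-W_E)/|\nu|$. Suppose that at most $n'$ measurements are made in $[0,T]$. Lemma 4 with $\omega=1$ gives an expected payoff of at least
$$\tfrac14\mu B(1-q)\,q^{n'+1}T.\tag{8}$$
The Evader's strategy does not depend on the Pursuer's, so (8) also holds against mixtures.

(i) Take $n'=n$ in (8). As $z_\pm$ approach the point of $A$ farthest from $E$, we have $\tau\to(d-\rho)/(1-\mu)$ and $q\to\lambda_*(d)^2$. This gives the lower bound. For the upper bound, repeat the proof of Theorem 1 with any $\lambda\in(\lambda_*(d),1)$.

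(ii) Proposition 2 gives
$$V_n\le\frac{R_0}2\Big(\frac1{\theta_0}-1\Big)\le\frac{\mu^3}{(1-\mu^2)^2}(d-r)\Big(\frac{\mu^nd}r\Big)^2 .$$
For the lower bound, take $T=(d-r)/4$ and $b_\pm$ perpendicular to the line of sight. Then $B=1$ and $q=\mu^2$. The distance at time $T$ is at least $(d+r)/2$. By Lemma 5, an $n$-admissible strategy makes at most $n-\log_{1/\mu}(d/r)+O_\mu(1)$ measurements in $[0,T]$. Substitute this into (8).

(iii) The upper bound follows from (ii). So does the lower bound if the least budget $n$ satisfies $\mu^nd\le r$. Otherwise, monotonicity of $V_n$ and (ii) give $\varepsilon\ge c_1\mu^2(d-r)$. The second logarithm is then $O_\mu(1)$, and Lemma 5 supplies the first. ∎

### B. Dispersal Points

When the Evader has several equally good destinations, the rate is set by the angles they subtend at the two players.

**Theorem 4.** Let $M=1$ and let $g$ be Lipschitz. Suppose that its maximizers on $A$ are exactly $z_1,\dots,z_J\in\partial A$, with $J\ge2$. Suppose also that $g$ is $C^2$ near each $z_j$, that $\nabla g(z_j)\ne0$, and that $g|_{\partial A}$ has a nonsingular Hessian at $z_j$. Then
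$$\lim_{n\to\infty}(V_n-V)^{1/n}=\lim_{n\to\infty}(V_n^{\rm mix}-V)^{1/n}=q_*,$$
where, at the initial positions,
$$q_*=\max_{i\ne j}\frac{1-\cos\angle z_iPz_j}{1-\cos\angle z_iEz_j}.$$

*Proof:* See Appendix C. ∎

**Remark 1.** If $q_*>0$, no finite budget attains $V$. The exceptional set in Theorem 2 therefore cannot be removed. For example, let $\rho=0$, and let $-g$ be the distance to a pair of point targets outside $A$, placed symmetrically about the line of sight. Then $q_*=\mu^2$, so two targets already realize the rate of Theorem 1.

## VIII. Conclusion

For identical faster pursuers with passive sensors, in obstacle-free games of capture location, finitely many active measurements recover the full-information value from almost every state. For Lipschitz payoffs, the loss decays exponentially from every state. For one Pursuer, we obtained matching rates by letting the Evader reveal its destination gradually. Sharp rates for teams, payoffs involving time, and environments with obstacles are not treated here.

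## Appendix

### A. Proof of Proposition 1

Choose $K$ so that $K(1-\lambda)\ge3$ and $\gamma:=K^{-2}\le(1-\mu)/12$. Until capture, (4) gives
$$h_k\le\gamma\delta_k,\qquad|\delta_{k+1}-\delta_k|\le2h_k,\qquad h_{k+1}\ge(1-2\gamma)h_k .$$

*Progress.* Fix a pursuer. Let $d_k$ be its distance and $e_k$ its unit line of sight at sample $k$. Let $u_k$ be its heading, and let $\bar v_k$ be the Evader's average control on the following interval. Then $|e_{k+1}-e_k|\le4\gamma$, so
$$d_{k+1}=e_{k+1}\cdot\big(d_ke_k+h_k(\mu\bar v_k-u_k)\big)\le d_k-h_ku_k\cdot e_k+h_k(\mu\bar v_k\cdot e_{k+1}+4\gamma).$$
Points of the dominance region are closer to $E$ than to $P$, so $u_k\cdot e_k\ge0$ for every $k$. The intercept map fixes the line of sight, so Lemma 1 gives
$$u_{k+1}\cdot e_{k+1}\ge1-\mu+\mu\bar v_k\cdot e_{k+1}.$$
It follows that $d_k-h_ku_k\cdot e_k$ decreases at step $k$ by at least $(1-\mu-6\gamma)h_k$. Let $\Psi_k$ be the minimum of this quantity over the pursuers. Then
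$$(1-\gamma)\delta_k\le\Psi_k\le\delta_k,\qquad\Psi_{k+1}\le\Psi_k-\tfrac12(1-\mu)h_k .\tag{9}$$

For $k\ge\log^+(d/h_*)/(2\log(1/\lambda))$, we have $\xi_k\le K+1$. From then on,
$$\Psi_{k+1}\le\Big(1-\frac{1-\mu}{2(K+1)^2}\Big)\Psi_k .$$
Once $\Psi_k\le(1-\gamma)r$, all samples are passive. This gives the stated count. By (9), $\sum h_k<\infty$. If capture has not occurred earlier, then $\delta_k\to0$, and it occurs at the limit time.

*Confinement.* By (9), $\delta_k\le d/(1-\gamma)$. In the case $M=1$ and $\lambda>\lambda_*(d)$, increase $K$ so that $\lambda_*(d/(1-\gamma))\le\lambda$. Since $\lambda_*$ is nondecreasing and bounded by $\mu$, in either case $\lambda$ is at least $\lambda_*$ at every sample.

The step condition of Lemma 3 holds for $h_0$. It holds afterwards because
$$\lambda\sqrt{\delta_{k+1}/h_k}+\sqrt2\le\lambda\sqrt{\xi_k^2+2}+\sqrt2\le\lambda\xi_k+3\le\xi_{k+1}.$$
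All margins therefore stay nonnegative. By Lemma 2(i), $E$ remains in the closed set $\bigcap_iD_{H_i}$ up to and including capture. ∎

### B. Proof of Lemma 5

Reset time to zero, and suppose that $\eta:=9\sqrt{r/\delta}\le\mu/2$. In the absence of passive detection, the strategy prescribes a path $P(t)$ and a next measurement time $t_1\le\infty$.

Choose a unit vector $f$ with $f\cdot(E(0)-P(t_1))=|E(0)-P(t_1)|$, or any unit vector if $t_1=\infty$. Consider the constant Evader velocities $w$ in a two-dimensional disc of radius $\eta$ centered at $(\mu-\eta)f$. All of them are feasible.

Detection is impossible before time $\delta/4$. Put $s_j=\delta/4+jr$. Detection during $[s_j,s_{j+1}]\cap[0,t_1]$ implies
$$|E(0)+s_jw-P(s_j)|\le3r .$$
The velocities leading to detection thus cover an area of at most
$$9\pi\sum_{j\ge0}\frac{r^2}{s_j^2}\le\frac{72\pi r}{\delta}<\pi\eta^2 .$$
Some $w$ therefore avoids detection. Since capture is guaranteed, $t_1<\infty$. The distance at that time is at least
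$$|E(0)-P(t_1)|+(\mu-2\eta)t_1\ge(\mu-2\eta)\delta .$$

In terms of $X=\sqrt{\delta/r}$, this says that $X'^2\ge\mu X^2-18X$. Hence $X'\ge\sqrt\mu X-18/\sqrt\mu$. The step can be repeated while $X\ge18/\mu$, and after $k$ steps
$$X_k\ge\mu^{k/2}X_0-\frac{18}{\sqrt\mu(1-\sqrt\mu)} .$$
It can therefore be repeated at least $\log_{1/\mu}(\delta/r)-C$ times. ∎

### C. Proof of Theorem 4

Let $a_j,b_j$ be the directions of $z_j$, and let $\nu_j$ be its outer unit normal. Constants may depend on $g$ and the initial state, but not on $\varepsilon$ or $n$.

**Upper bound.** Fix $\lambda\in(\sqrt{q_*},1)$.

*Step 1: The confining region.* Let $p$ be positively homogeneous of degree one and equal to $\prod_j(1-\nu\cdot\nu_j)$ on unit vectors. By nondegeneracy and compactness, there is $c_0>0$ such that
$$g(y)\le V-c_0p(\nu)$$
for every $y\in\partial A$ with outer unit normal $\nu$. Let $L$ be a Lipschitz constant of $g$, and take
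$$H(\nu)=H_A(\nu)+\frac{c_0}Lp(\nu)+\varepsilon|\nu| .$$
Each point of $D_H\setminus A$ has the form $y+s\nu$ with $0<s\le c_0p(\nu)/L+\varepsilon$. Hence $g\le V+L\varepsilon$ on $D_H$. Initially the Pursuer has the reserve $(h_*,0)$, with $h_*=(1-\mu)\varepsilon$.

*Step 2: Where the margin is small.* Let $\sigma_0$ be the initial margin for $\varepsilon=0$. It is smooth and vanishes at each $(a_j,b_j)$. By Lemma 2(ii),
$$\sigma_0(a,b)\ge\frac{c_0}{\mu L}p(b-\mu a)+\frac d2\Delta(a,\Pi(b))^2 .$$
The map sending $b$ to the unit vector along $b-\mu\Pi(b)$ is a diffeomorphism of the sphere, being the radial parametrization of $\partial A$ followed by the Gauss map. Thus $\sigma_0$ is at least a positive constant times the squared distance to $\{(a_j,b_j)\}_j$. Its zeros are therefore exactly these points, and they are nondegenerate minima.

For $\varepsilon\le T$ and times $t\le T$, the margin differs from $\sigma_0$ by $O(T)$ in the $C^2$ norm. For small $T$, it is uniformly strongly convex in fixed coordinate neighborhoods of the $(a_j,b_j)$, and bounded below by a positive constant outside them. Its local minimizers $(a_j',b_j')$ are within $O(T)$ of $(a_j,b_j)$. Consequently, whenever $\sigma\ge0$ everywhere, each $(a,b)$ has an index $j$ with
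$$\Delta(a,a_j')+\Delta(b,b_j')\le C\sqrt{\sigma(a,b)} .\tag{10}$$
Decrease $T$ so that also $T\le(d-r)/4$ and $\Delta(a_i',a_j')\le\lambda\Delta(b_i',b_j')$ for all $i,j$.

*Step 3: The heading.* For every $|v|\le1$, there is $|u|\le1$ such that
$$\Delta(a_j',u)\le\lambda\Delta(b_j',v)\quad\text{for all }j.\tag{11}$$
This is a variant of Kirszbraun's extension theorem [14]. To prove it, take a probability vector $\pi$, and put $\bar a=\sum\pi_ja_j'$ and $\bar b=\sum\pi_jb_j'$. Then
$$1-|\bar a|^2=\sum_{i,j}\pi_i\pi_j\Delta(a_i',a_j')^2\le\lambda^2(1-|\bar b|^2).$$
Concavity of the square root gives $|\bar a|\ge1-\lambda^2+\lambda^2|\bar b|$. Hence
$$\min_{|u|\le1}\sum_j\pi_j\big[(1-a_j'\cdot u)-\lambda^2(1-b_j'\cdot v)\big]\le0 ,$$
and the minimax theorem yields (11).

*Step 4: The schedule.* Given a reserve $(h,v)$, choose $u$ by (11). Then (10) gives
$$\Delta(a,u)\le\Delta(a,a_j')+\Delta(b,b_j')+\lambda\Delta(b,v)\le\sqrt{\sigma(a,b)}\,\big(C+\lambda/\sqrt h\big).$$
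As in Lemma 3, this heading can be held for any time $h'$ with $1/\sqrt{h'}\ge C+\lambda/\sqrt h$, and it leaves a reserve of size $h'$.

Take $K\ge C/(1-\lambda)$ and
$$1/\sqrt{h_k}=K+\lambda^k/\sqrt{h_*},$$
up to and including the first $k$ with $\lambda^k/\sqrt{h_*}\le K$. The total time is at most $K^{-2}(1+1/(1-\lambda^2))$, which is below $T$ for large $K$. The final reserve has size at least $1/(4K^2)$, so Proposition 1 completes the capture in $D_H$ with $O(1)$ further measurements.

The total count is $\log(1/\varepsilon)/(2\log(1/\lambda))+O(1)$. Thus $V_n-V=O(\lambda^{2n})$ for every $\lambda\in(\sqrt{q_*},1)$.

**Lower bound.** We may assume $q_*>0$. Let $z_\pm$ be a pair attaining $q_*$, and let $T$ be small. Write $z,a,b,\tau$ for the data of $z_I$. The constants $C$ below do not depend on $T$.

The dominance region at time $T$ is $\{f\le0\}$, where
$$f(y)=|y-E(T)|/\mu+\rho-|y-P(T)| .$$
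The vector $\Lambda=\int_0^T(b-v)\,dt$ satisfies $b\cdot\Lambda=W_E$ and $|\Lambda|^2\le2TW_E$. Therefore
$$|z-E(T)|/\mu=|(\tau-T)b+\Lambda|\le\tau-T+(1+CT)W_E,$$
$$|z-P(T)|\ge a\cdot(z-P(T))=\tau+\rho-T+W_P .$$
So $f(z)\le-X$, where $X=W_P-(1+CT)W_E=O(T)$.

Within distance $O(T)$ of $z$ along its outer normal line, $f$ has derivative $|b-\mu a|/\mu+O(T)$, and $g$ has derivative $|\nabla g(z)|+O(T)$. This line thus contains a point with $f\le0$ and
$$g\ge V+c_I(X-CT|X|),\qquad c_I=\frac{\mu|\nabla g(z)|}{|b-\mu a|}>0 .$$
By running to that point, and after enlarging $C$, the Evader secures
$$V+c_I(1+CT)(\omega W_P-W_E),\qquad\omega=\frac{1-CT}{1+CT}.$$

Let the Evader use the strategy of Lemma 4, but draw its sequence with density proportional to $1/c_I$ relative to the law used there. This cancels the factor $c_I$ in the expectation, up to a positive constant. Lemma 4 then gives
$$V_n^{\rm mix}-V\ge c\,T(\omega q_*)^{n+1}$$
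for some $c>0$. Take $n$th roots, let $n\to\infty$, and then let $T\to0$. ∎
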